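# Sharp Bounds on the CO₂ Airborne Fraction for Saturating Carbon Cycles: What a Rising Record Implies for Net Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** The historical CO₂ airborne fraction is estimated precisely, but conclusions drawn from it about the carbon sinks usually depend on a chosen carbon-cycle model. We replace the model by three sign conditions, which hold for saturating reservoir networks of any size, and determine their complete empirical content. A record of rising concentrations is consistent with the conditions if and only if sink uptake is a linear combination of past atmospheric changes, with nonnegative coefficients that are nonincreasing in both the lag and the date of the change. For every future year, and every concentration scenario that stays at or above today's level, two linear programs then give the exact range of sink uptake, and hence of the airborne fraction. They also give finite-sample confidence bounds. If the growth rate of excess CO₂ has been nonincreasing and emissions no longer rise, the projection with a constant sink rate is the sharp lower bound on future CO₂ until it returns to today's level, and CO₂ cannot peak before that projection does. If, in addition, the airborne fraction has been constant, emissions have been rising, and the sinks saturate no further, the projection with a constant airborne fraction is the sharp upper bound up to net zero.

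---

The *airborne fraction* (AF) is the yearly increase of atmospheric carbon divided by yearly anthropogenic emissions. It is studied for two reasons: it may reveal whether the land and ocean sinks are weakening, and it may indicate how much CO₂ future emissions will leave in the air. Its trend has long been contested (Canadell et al., 2007; Knorr, 2009; Bennedsen et al., 2019; Vera-Valdés, 2026). Bennedsen, Hillebrand, and Koopman (2024) estimate it by regressing atmospheric changes on emissions and find a constant value of 47.0% for 1959–2022. They expect the AF to vary as emissions approach zero, and they use climate model output to study that period.

This leaves open what the observations themselves imply. Gloor et al. (2010) use simplified linear models to show that a trend in the AF need not reflect a change in the sinks. Raupach (2013) shows that linear sinks and exponential emissions produce a constant AF. Raupach et al. (2014) turn to the *sink rate*, the uptake per unit of excess atmospheric carbon, and attribute its decline with a model. To our knowledge, it has not been established which records a general nonlinear carbon cycle can generate, or which futures remain possible after a record has been observed.

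We answer both questions for rising records and for all carbon cycles that satisfy three sign conditions. No functional form, number of reservoirs, or time scale is specified. We show that, while concentrations rise, this nonlinear class is observationally equivalent to a single linear regression with monotonicity restrictions on its coefficients. Every such regression is in turn generated by an explicit network of reservoirs. The constant-AF model and the constant-sink-rate model are two special cases.

We use this equivalence to obtain the exact range of future sink uptake in any concentration scenario that stays at or above the current level, including scenarios with falling concentrations and zero or negative emissions. For nonincreasing future emissions and a record with a nonincreasing growth rate, we obtain explicit bounds on CO₂ and on the AF. Under related conditions, the historical AF also bounds from below the discounted airborne share of an *additional* tonne of emissions, which is the quantity needed for carbon pricing.

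The form of the main result is modelled on the theorem of Afriat (1967) for consumer data. Its linear special case is the classical description of a reservoir by a transit-time distribution (Bolin and Rodhe, 1973; Feller, 1968, Chapter XIII). We use a standard comparison argument for monotone systems (Angeli and Sontag, 2003), and our optimal confidence bound applies the method of Donoho (1994) and Armstrong and Kolesár (2018). The contribution here is the nonlinear characterization and the sharp bounds that follow from it. The Supplementary Information contains formal statements and complete proofs.

## Atmospheric changes, emissions, and saturating sinks

Let $C_t\ge0$ be atmospheric carbon in year $t$ in excess of its preindustrial level, with $C_t=0$ for $t\le0$. Let $G_t=\Delta C_t=C_t-C_{t-1}$, let $E_t$ be emissions, and let $S_t$ be sink uptake. The carbon budget is
$$E_t=G_t+S_t. \tag{1}$$
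The AF is $\alpha_t=G_t/E_t$, and the sink rate is $k_t=S_t/C_t$.

A *history* is a nonnegative sequence $c=(c_0,c_1,\dots)$ with finitely many nonzero terms, where $c_a$ is the concentration $a$ years ago. The history in year $t$ is $c^t=(C_t,C_{t-1},\dots)$. A carbon cycle is described by the excess carbon $M(c)$ held in the sinks. We assume that $M(0)=0$ and that $M$ is jointly continuous in any finite set of coordinates. With $c^-=(c_1,c_2,\dots)$, yearly uptake is
$$S_t=S(c^t),\qquad S(c)=M(c)-M(c^-).$$
Let $e_a$ be the $a$th unit vector. We call $M$ a *saturating cycle* if it satisfies the following conditions.

* **(A1) Uptake.** $M$ is nondecreasing in each coordinate.
* **(A2) No amplification.** $S$ is nonincreasing in $c_1,c_2,\dots$. That is, the extra carbon stored because of a temporary rise in concentration does not grow after the rise has ended.
* **(A3) Saturation.** For every $a\ge0$ and $h>0$, the increment $M(c+he_a)-M(c)$ is nonincreasing in each coordinate of $c$.

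The leading examples are *networks*, in which a vector $x_t$ of reservoir contents follows
$$x_t=r\big(Px_{t-1}+\psi(C_t)\big),\qquad x_0=0,\qquad M(c^t)=\mathbf 1'x_t. \tag{2}$$
The transport matrix $P$ is nonnegative with column sums at most one. The uptake functions $\psi_i$ and the retention functions $r_i$ are continuous, concave, nondecreasing, and zero at zero. The map $r$ acts coordinatewise, and each $r_i$ has slope at most one. Carbon that is not retained returns to the atmosphere.

Concave uptake represents CO₂ fertilization, concave retention represents carbonate buffering, and $P$ represents an arbitrary fixed circulation. These are familiar ingredients of carbon-cycle models (Joos et al., 1996). Every network is a saturating cycle (Proposition S1).

We call a path *rising* if $0<C_1\le C_2\le\cdots$. A rising path is *log-concave* if $C_t/C_{t-1}$ is nonincreasing for $t\ge2$. The *record* consists of the years $t\le T$.

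## A regression representation of the carbon cycle

Let $\Omega_N$ be the set of nonnegative arrays $\omega(s,a)$, with $s\ge1$, $a\ge0$, and $s+a\le N$, that are nonincreasing in $s$ and in $a$. We call $s$ the vintage, $a$ the age, and $\omega$ a kernel.

Our main result is Proposition S2. On a rising path, the numbers $S_1,\dots,S_N$ are the uptakes of some saturating cycle if and only if
$$S_t=\sum_{s=1}^t\omega(s,t-s)\,G_s,\qquad t=1,\dots,N,\quad\text{for some }\omega\in\Omega_N. \tag{3}$$
Each atmospheric increase thus starts a flow into the sinks. That flow cannot strengthen with age, and a later increase cannot start a stronger flow per tonne. Nothing else follows from (A1)–(A3), or from the network structure (2).

A constant AF $\alpha$ corresponds to $\omega(s,0)=(1-\alpha)/\alpha$ and $\omega(s,a)=0$ for $a\ge1$. A constant sink rate $k$ corresponds to $\omega\equiv k$.

### What the record can reveal about the sinks

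Proposition S4 draws two conclusions. First, a rising log-concave record is consistent with a saturating cycle exactly when its sink rate is nonnegative and nonincreasing. On such records, the sink rate carries the entire testable content of the three conditions.

Second, suppose that warming multiplies uptake by an efficiency factor that is nonincreasing over time. As long as concentrations rise, a time-invariant network with no climate variable reproduces the resulting emissions and concentrations exactly. This is so however irregular the emission path is. Without outside information on saturation, an arbitrarily precise rising record therefore cannot establish a feedback of this kind. For the class considered here, this answers the question raised by Gloor et al. (2010).

## Bounding the airborne fraction in concentration scenarios

Climate models are often run with prescribed concentrations, and the compatible emissions are recovered from (1) (Jones et al., 2013). Consider a rising record with $G_T>0$, a year $t>T$, and any scenario with $C_u\ge C_T$ for $T<u\le t$. Define the envelopes
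$$\check C_s=\min_{s\le u\le t}C_u,\qquad \hat C_s=\max_{s\le u\le t}C_u,$$
and the linear functions
$$f^+(\omega)=\sum_{s=1}^t\omega(s,t-s)\,\Delta\check C_s,\qquad f^-(\omega)=\sum_{s=T+1}^t\omega(T,t-s)\,\Delta\hat C_s. \tag{4}$$

Proposition S5 shows that the values of $S_t$, over all saturating cycles that reproduce the record, form exactly the interval $[\min f^-,\max f^+]$. Both extrema are taken over the kernels in $\Omega_t$ that fit the record, so both are linear programs. The exact range of the AF follows from $\alpha_t=G_t/(G_t+S_t)$, wherever the denominator is nonzero. The interval for $S_t$ remains finite at zero emissions.

If we use only the concentrations and the latest uptake $S_T$, the exact range has a closed form:
$$S_T\min\{0,\rho_1,\dots,\rho_t\}\ \le\ S_t\ \le\ S_T\max\{\rho_1,\dots,\rho_t\},\qquad \rho_n=\frac{C_t-C_{t-n}}{C_T-C_{T-n}}. \tag{5}$$
The shortest window, $n=1$, gives the constant-AF projection. The longest, $n=t$, gives the constant-sink-rate projection.

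### Statistical properties of the bounds

Suppose that concentrations are observed, and let $Y_s$ be reported emissions minus $G_s$. Then
$$Y_s=S_s+u_s, \tag{6}$$
where $u_s$ collects natural variability and errors in reported emissions. By (3), this is a linear regression under inequality restrictions. Errors in land-use emissions enter only the dependent variable, and nothing is divided by emissions.

Any confidence region for the errors gives finite-sample bounds that hold simultaneously for all years and all scenarios considered above. If the concentration record is fixed and the errors are Gaussian with known covariance, an optimal upper confidence bound is a weighted sum of the $Y_s$ plus the usual multiple of its standard error. Here, optimal means that it has the smallest median at a chosen reference cycle, among all bounds that are valid for every saturating cycle (Proposition S6).

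## Bounding the airborne fraction on the way to net zero

We now prescribe emissions. Suppose that the record is rising and log-concave and that $E_T\ge E_{T+1}\ge\cdots$. Let $F$ be the projection with today's sink rate,
$$\Delta F_t=E_t-k_TF_t,\qquad F_T=C_T.$$

Proposition S7 shows that every saturating cycle that reproduces the record has $C_t\ge F_t$ until $F$ falls below $C_T$. The bound is attained. Beyond that date, earlier sink rates provide lower bounds, which we do not claim to be sharp. Moreover, $G_t\ge\Delta F_t$ as long as $F$ rises. Up to its peak, this projection therefore has the lowest possible AF in every year, and CO₂ cannot begin to fall earlier than it does.

Suppose further that historical emissions were nondecreasing and that the AF was a constant $\alpha$. In every year with $E_t\ge0$ and $F_t\ge C_T$, the possible values of $C_t$ are then exactly
$$\Big[F_t,\ C_T+\alpha\sum_{u=T+1}^tE_u\Big]\qquad\text{or}\qquad\Big[F_t,\ C_T+\sum_{u=T+1}^tE_u\Big]. \tag{7}$$
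The first interval applies to cycles that *saturate no further*, meaning that $M$ is affine on the histories $c\ge c^{T-1}$. The second applies to all saturating cycles.

Table 1 illustrates the bounds with the trend estimates of Bennedsen et al. (2024), namely $E_t=4.3433+0.1043\,(t-1959)$ GtC per year and $\alpha=0.47$. We take 417.1 ppm in 2022, an excess of 295 GtC, and 2.124 GtC per ppm (Friedlingstein et al., 2023). This gives $k_T=1.96\%$.

The fitted trend is log-concave and has nondecreasing $G_t$, and we assume that both properties extend to the years before 1959. The table ignores sampling error. The raw yearly data are not log-concave and call for Propositions S5 and S6 instead.

*Table 1: Sharp bounds on peak CO₂ up to net zero, when the fitted trend is the record and emissions fall linearly from 2022.*

| Net-zero year | Earliest peak | Lowest peak | Highest peak, no further saturation | Highest peak, all cycles |
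|---|---|---|---|---|
| 2050 | 2033 | 430 ppm | 450 ppm | 486 ppm |
| 2077 | 2043 | 440 ppm | 482 ppm | 556 ppm |

Finally, let $d_i$ be the share of an additional emission that is airborne after $i$ years, and let $\beta$ be a discount factor. The sum $\sum_i\beta^id_i$ enters the carbon tax formula of Golosov et al. (2014), and the choice of carbon cycle is known to matter for such calculations (Dietz et al., 2021). For a rising log-concave record with $G_T>0$, and a baseline that stays at or above $C_T$, Proposition S8 gives
$$(1-\beta)\sum_{i=0}^\infty\beta^id_i\ \ge\ \min\Big\{\alpha_T,\ \frac{1-\beta}{1-\beta+k_T}\Big\}. \tag{8}$$
With the numbers above, the bound is 43% for $1-\beta=1.5\%$. It equals the AF of 47% whenever $1-\beta\ge1.74\%$.

## Discussion

For rising records, the analysis of saturating carbon cycles reduces to the analysis of a constrained linear regression. The reduction loses no information, because every admissible regression is realized by a network. The sharp bounds can therefore be narrowed only by further data or further physical assumptions.

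The results have three main limitations. First, (A1)–(A3) exclude sinks that strengthen independently of CO₂, for example through nitrogen deposition. They include climate feedback only to the extent that the net response satisfies them, and we do not claim that every Earth system model does. Second, the class permits abrupt saturation, which makes the highest peaks in Table 1 large. Proposition S7(iii) shows how a limit on further saturation lowers them. Third, the statistical results treat concentrations, including those before 1959, as known.

The two simplest models of the sinks turn out to have a role beyond convenience. Under the conditions of (7) and without further saturation, a constant sink rate gives the best case and a constant AF gives the worst case, whatever the number and arrangement of the reservoirs.

---

# Supplementary Information

## S1 Theoretical analysis of saturating cycles

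For $h>0$, write $D_a^hM(c)=[M(c+he_a)-M(c)]/h$. Continuity and (A3) make $M$ concave in each coordinate. Let $D_a^0M(c)$ be the right derivative, which is finite when $c_a>0$. For $h,h'\ge0$,
$$D_a^{h'}M(c')\le D_a^hM(c)\qquad\text{if }c'\ge c\text{ and }c'_a+h'\ge c_a+h. \tag{S1}$$
To see this, first lower the coordinates of $c'$ other than $a$ to those of $c$. By (A3), this cannot reduce the slope. Then use the fact that chord slopes of a concave function are nonincreasing in both endpoints.

Condition (A2) is equivalent to
$$D_{a+1}^hM(c)\le D_a^hM(c^-). \tag{S2}$$

**Proposition S1.** *(i) Every network is a saturating cycle. Finite nonnegative linear combinations of networks are networks.*

*(ii) Let $v(y,a)\ge0$, for $y>0$ and $a=0,1,\dots$, take finitely many values, be nonincreasing in each argument, and vanish for large $a$. Then*
$$M_v(c)=\sum_{a\ge0}\int_0^{c_a}v(y,a)\,dy$$
*is a network, and on any path its uptake is*
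$$S_t=\sum_{s=1}^t\int_{C_{s-1}}^{C_s}v(y,t-s)\,dy. \tag{S3}$$

*Proof.* (i) Put $y_t=Px_{t-1}+\psi(C_t)$, and raise a single concentration $C_s$ by $h$. The resulting changes $b_t$ in $y_t$ and $d_t$ in $x_t$ satisfy, for $t\ge s$,
$$b_s=\psi(C_s+h)-\psi(C_s),\qquad d_t=r(y_t+b_t)-r(y_t),\qquad b_{t+1}=Pd_t.$$
These changes are nonnegative, which gives (A1). Also $\mathbf 1'd_{t+1}\le\mathbf 1'b_{t+1}\le\mathbf 1'd_t$, which gives (A2).

On a higher path, marked by primes, we have $y'_t\ge y_t$ by monotonicity and $b'_s\le b_s$ by concavity. If $b'_t\le b_t$, then
$$d'_t\le r(y'_t+b_t)-r(y'_t)\le d_t,$$
and hence $b'_{t+1}\le b_{t+1}$. Induction gives (A3).

Sums are obtained by placing networks side by side. Multiplication by $\lambda>0$ is obtained by using $\lambda\psi$ and $\lambda r(\cdot/\lambda)$.

(ii) Decomposition into level sets writes $v$, for almost every $y$, as a finite positive combination of indicators $1\{y<\ell_a\}$, where $\infty\ge\ell_0\ge\ell_1\ge\cdots$ and $\ell_a=0$ for large $a$. For one such indicator, consider the finite chain
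$$x_{0,t}=\min\{C_t,\ell_0\},\qquad x_{a,t}=\min\{x_{a-1,t-1},\ell_a\}.$$
This is a network with $x_{a,t}=\min\{C_{t-a},\ell_a\}$, as required. Part (i) now shows that $M_v$ is a network. Subtracting $M_v(c^{t-1})$ from $M_v(c^t)$ gives (S3). ∎

**Remark S1.** Condition (A3) is known as directional concavity. Its preservation under monotone recursions is a familiar tool in applied probability (Meester and Shanthikumar, 1993).

We now prove the characterization.

**Proposition S2.** *Let $C_1,\dots,C_N$ be rising. For real numbers $S_1,\dots,S_N$, the following are equivalent:*

*(i) they are the uptakes of a saturating cycle on this path;*

*(ii) they have the representation (3);*

*(iii) they are the uptakes of a network on this path.*

*Proof.* (i)⇒(ii). We pass from $c^{t-1}$ to $c^t$ by raising one coordinate at a time, starting with the oldest. For $t=s+a$, define the history $z^{s,a}$ by
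$$z_b^{s,a}=C_{t-1-b}\quad(b\le a),\qquad z_b^{s,a}=C_{t-b}\quad(b>a),$$
and set
$$\omega(s,a)=D_a^{G_s}M(z^{s,a}). \tag{S4}$$
This is nonnegative by (A1). It is finite, because $G_s=0$ implies $z_a^{s,a}=C_{s-1}>0$.

The intermediate histories satisfy
$$z^{1,t-1}=c^{t-1},\qquad z^{s,a}+G_se_a=z^{s+1,a-1}\quad(a\ge1),\qquad z^{t,0}+G_te_0=c^t.$$
Hence the sum in (3) telescopes to $M(c^t)-M(c^{t-1})=S_t$.

Since $(z^{s,a+1})^-=z^{s,a}$, inequality (S2) gives $\omega(s,a+1)\le\omega(s,a)$. Since the path is rising,
$$c^{s+a-1}\le z^{s,a}\le z^{s,a}+G_se_a\le c^{s+a}. \tag{S5}$$
In particular, $z^{s+1,a}\ge z^{s,a}+G_se_a$, and (S1) gives $\omega(s+1,a)\le\omega(s,a)$.

(ii)⇒(iii). Define
$$v(y,a)=\omega(s,a)\quad\text{if }C_{s-1}<y\le C_s\text{ and }s+a\le N, \tag{S6}$$
and $v=0$ otherwise. Proposition S1(ii) applies, and (S3) reduces to (3).

(iii)⇒(i) is Proposition S1(i). ∎

We call (S4) *the kernel of $M$ on the path*. It also controls $M$ away from the path. Let $\omega$ be the kernel on a rising path with histories $\tilde c^{\,u}$. Suppose that $c$ and $d$ are histories and that $c\ge\tilde c^{\,T+a}$ whenever $d_a>0$. Then
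$$M(c+d)-M(c)\le\sum_a\omega(T,a)\,d_a. \tag{S7}$$
Indeed, we may add the coordinates of $d$ one at a time and bound each slope by (S1) and (S5).

**Proposition S3.** *Let $M$ be a saturating cycle, let $C_1,\dots,C_j$ be rising, and let $C_u\ge C_j$ for $j<u\le t$. If $C_t-C_{t-n}\le\Lambda(C_j-C_{j-n})$ for all $n\ge1$, then $S_t\le\Lambda S_j$.*

*Proof.* Taking $n=t$ shows that $\Lambda\ge C_t/C_j\ge1$. Define
$$\chi(y)=\max\{y,\ C_t-\Lambda(C_j-y)\}.$$
This function is nondecreasing and $\Lambda$-Lipschitz, with $\chi(y)\ge y$, $\chi(0)=0$, and $\chi(C_j)=C_t$. The hypotheses give $\chi(C_{j-a})\le C_{t-a}$ for all $a\ge1$. By (A2), $S_t$ is therefore at most the uptake in year $j$ on the rising path $\chi(C_1),\dots,\chi(C_j)$.

Let $\omega^\chi$ be the kernel on that path and $\omega$ the kernel on $C_1,\dots,C_j$. Since $\chi(y)\ge y$, inequality (S1) gives $\omega^\chi\le\omega$. Thus
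$$S_t\le\sum_{s=1}^j\omega^\chi(s,j-s)\,[\chi(C_s)-\chi(C_{s-1})]\le\Lambda\sum_{s=1}^j\omega(s,j-s)G_s=\Lambda S_j.\qquad∎$$

**Proposition S4.** *Let $C_1,\dots,C_N$ be rising.*

*(i) If the path is log-concave, then $S_1,\dots,S_N$ are the uptakes of a saturating cycle if and only if $k_1\ge k_2\ge\dots\ge k_N\ge0$.*

*(ii) If the $S_t$ are the uptakes of a saturating cycle and $\theta_1\ge\dots\ge\theta_N\ge0$, then the $\theta_tS_t$ are the uptakes of a network on the same path.*

*Proof.* (i) Uptake is nonnegative by (3). For $j<t$, log-concavity gives $C_{t-n}/C_t\ge C_{j-n}/C_j$ for every $n$. Proposition S3 with $\Lambda=C_t/C_j$ yields $k_t\le k_j$. Conversely, $\omega(s,a)=k_{s+a}$ belongs to $\Omega_N$ and gives $S_t=k_tC_t$ in (3).

(ii) If $\omega\in\Omega_N$, then the array $\theta_{s+a}\,\omega(s,a)$ also belongs to $\Omega_N$. Apply Proposition S2. ∎

## S2 Bounds in concentration scenarios

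**Proposition S5.** *Let the record be rising, with $G_T>0$, and suppose that a saturating cycle generated it. Let $t>T$ and $C_u\ge C_T$ for $T<u\le t$.*

*(i) Let $\mathcal W$ be the set of $\omega\in\Omega_t$ that satisfy (3) in the years $1,\dots,T$. Over the saturating cycles that reproduce the record, the values of $S_t$ form exactly the finite interval $[\min_{\mathcal W}f^-,\max_{\mathcal W}f^+]$.*

*(ii) Over the saturating cycles that reproduce $S_T$ on the given concentration path, the values of $S_t$ form exactly the interval (5).*

*In both cases, every value is attained by a network.*

*Proof.* The path $\check C$ is rising, lies below $C$, and agrees with $C$ in the years $1,\dots,T$ and in year $t$.

*Step 1: validity.* Let $M$ be a saturating cycle and let $\omega\in\Omega_t$ be its kernel on $\check C$. This kernel fits the uptakes of $M$ on the record. By (A2),
$$S_t\le S(\check c^{\,t})=f^+(\omega).$$

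For the lower bound, let $C'$ equal $C$ up to year $T$ and $\hat C$ afterwards. Then $C'\ge C$ and $C'_t=C_t$, so (A2) gives $S_t\ge S(c'^{\,t})$. Let $y$ be the coordinatewise minimum of $c'^{\,t}$ and $c'^{\,t-1}$. The path $C'$ rises up to year $T+1$ and is nonincreasing afterwards, and $\Delta\hat C_{T+1}=0$. Hence
$$c'^{\,t-1}-y=\sum_{s=T+1}^t|\Delta\hat C_s|\,e_{t-s}.$$
Moreover, $y\ge\check c^{\,t-1}\ge\check c^{\,T+a}$ for $a<t-T$. By (A1) and (S7),
$$S(c'^{\,t})\ge M(y)-M(c'^{\,t-1})\ge f^-(\omega).$$

*Step 2: attaining $f^+$.* Let $\omega\in\Omega_t$ be arbitrary, and define $v$ by (S6) for the path $\check C$, with $N=t$. On the record, $M_v$ has the uptakes given by $\omega$. The function $v(\cdot,t-s)$ vanishes above $\check C_s$. We have $C_s\ge\check C_s$ and $\min\{C_{s-1},\check C_s\}=\check C_{s-1}$. In year $t$, the $s$th integral in (S3) therefore equals $\omega(s,t-s)\Delta\check C_s$. Thus $S_t=f^+(\omega)$.

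*Step 3: attaining $f^-$.* Put $m=t-T$. Since $\omega$ is nonincreasing in age, there are $\nu_1,\dots,\nu_m\ge0$ with $\omega(T,a)=\sum_{n>a}\nu_n$ for $a<m$. For each $n$, choose $n^*\in\{0,\dots,n\}$ with $C_{t-n^*}=\hat C_{t-n}$. Then
$$f^-(\omega)=\sum_{n=1}^m\nu_n\,(C_t-C_{t-n^*}). \tag{S8}$$
Define
$$v(y,a)=\begin{cases}\omega(s,a),& C_{s-1}<y\le C_s,\ \ s\le T,\ \ s+a<t,\\[2pt] \sum_{n:\,n^*>a}\nu_n,& y>C_T,\\[2pt] 0,&\text{otherwise.}\end{cases}$$
The second line is nonincreasing in $a$, is at most $\omega(T,a)$ for $a<m$, and is zero for $a\ge m$. Hence $v$ is nonincreasing in both arguments. On the record, $M_v$ has the uptakes given by $\omega$. In year $t$, the terms of (S3) with $s\le T$ vanish, and the remaining terms sum to (S8).

*Step 4: the closed form.* The upper bound in (5) is Proposition S3. For the lower bound, put $\rho_-=\min\{0,\rho_1,\dots,\rho_t\}$. For a kernel that fits $S_T$, monotonicity in the vintage gives
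$$\sum_{n=1}^m\nu_n(C_T-C_{T-n})=\sum_{a<\min\{m,T\}}\omega(T,a)\,G_{T-a}\le S_T.$$
Since $\rho_-\le0$ and $n^*\le n$, it follows from (S8) that
$$f^-(\omega)\ge\rho_-\sum_{n=1}^m\nu_n(C_T-C_{T-n^*})\ge\rho_-S_T.$$

The network $M(c)=S_T\sum_{a<n}c_a/(C_T-C_{T-n})$ reproduces $S_T$ and has $S_t=\rho_nS_T$. The network $M(c)=S_T\min\{c_0,C_T\}/G_T$ reproduces $S_T$ and has $S_t=0$. Convex combinations of these networks fill the interval, which proves (ii).

By Steps 2–4, the two linear programs in (i) are bounded. They are feasible by Step 1, so their optima are attained. Convex combinations of the two extremal networks complete the proof of (i). ∎

For inference, let $Y$ and $u$ be the vectors in (6) over a set of observed years that includes $T$. Let $A\omega$ be the corresponding vector of sums in (3).

**Proposition S6.** *Assume (6) and the hypotheses of Proposition S5.*

*(i) If $\Pr(u\in B)\ge1-\delta$ for a given set $B$, then, with probability at least $1-\delta$,*
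$$\inf f^-(\omega)\le S_t\le\sup f^+(\omega)$$
*simultaneously for all admissible years and scenarios. The extrema are taken over the $\omega\in\Omega_t$ with $Y-A\omega\in B$.*

*(ii) Suppose that the concentration record is nonrandom and that $u\sim N(0,\Sigma)$, with $\Sigma$ known and positive definite. Let $0<\delta<1/2$ and $\kappa=\Phi^{-1}(1-\delta)$. Fix a scenario, a year $t$, and a reference saturating cycle $M^0$. There is a vector $\lambda$ such that*
$$U^*=\lambda'Y+\kappa\sqrt{\lambda'\Sigma\lambda}$$
*satisfies $\Pr_M(U^*\ge S_t)\ge1-\delta$ for every saturating cycle $M$. If $V$ is its median under $M^0$, then every statistic $U$ with this coverage property satisfies $\Pr_{M^0}(U\ge V)\ge1/2$.*

*Proof.* (i) The kernel in Step 1 of the preceding proof satisfies $Y-A\omega=u$, whichever year and scenario are used. On the event $u\in B$, it is therefore feasible.

(ii) Let $\mathcal L$ be the closed convex set of vectors $\lambda$ with $\lambda'A\omega\ge f^+(\omega)$ for all $\omega\in\Omega_t$. It is nonempty by Step 2 and (5). By Step 1, every $\lambda\in\mathcal L$ gives the required coverage.

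Let $\mu$ be the mean of $Y$ under $M^0$, and let $K=\{p:(p-\mu)'\Sigma^{-1}(p-\mu)\le\kappa^2\}$. The median of $U^*$ under $M^0$ is
$$\lambda'\mu+\kappa\sqrt{\lambda'\Sigma\lambda}=\max_{p\in K}\lambda'p.$$
Since $\lambda'\mu\ge0$ on $\mathcal L$, this function is coercive there. We choose a minimizer $\lambda$ and denote the minimum by $V$.

The set $K$ is compact and convex, so the minimax theorem gives $p^*\in K$ with $\inf_{\lambda\in\mathcal L}\lambda'p^*=V$. Linear programming duality then gives $\omega\in\Omega_t$ with $A\omega=p^*$ and $f^+(\omega)=V$. By Step 2, some network has mean vector $p^*$ and $S_t=V$.

Under this network, $\Pr(U<V)\le\delta$. The Mahalanobis distance between $p^*$ and $\mu$ is at most $\kappa$. The Neyman–Pearson lemma therefore gives
$$\Pr\nolimits_{M^0}(U<V)\le\Phi\big(\Phi^{-1}(\delta)+\kappa\big)=1/2.\qquad∎$$

**Remark S2.** Part (i) does not require the concentrations to be independent of the errors. Serial correlation and persistent errors in land-use emissions can be accommodated in the choice of $B$.

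## S3 Bounds in emission scenarios

For prescribed emissions, $C$ denotes the nonnegative solution of (1). By (A1) and (A2), the map $y\mapsto y+S(y,C_{t-1},C_{t-2},\dots)$ is continuous, strictly increasing, unbounded, and nonpositive at $y=0$. The solution is therefore unique, and it exists whenever emissions are nonnegative.

We use the following *comparison principle*. Suppose that two paths of the same cycle agree up to some year and that their emissions satisfy $E'_u\le E_u$ afterwards. Then $C'\le C$. Otherwise, in the first year with $C'_u>C_u$, we would have $G'_u>G_u$, and (A1) and (A2) would give $S'_u\ge S_u$. This would imply $E'_u>E_u$.

**Proposition S7.** *Let a saturating cycle $M$ generate a rising log-concave record with $E_T>0$, and let $E_T\ge E_{T+1}\ge\cdots$. For $1\le j\le T$, let $F^j$ equal the record up to year $T$ and follow $\Delta F^j_t=E_t-k_jF^j_t$ afterwards. Write $F=F^T$, and let $t>T$.*

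*(i) If $F^j_t\ge C_j$, then $C_t\ge F^j_t$.*

*(ii) If $\Delta F_t\ge0$, then $G_t\ge\Delta F_t$.*

*(iii) Suppose that $G_1\le\dots\le G_T$ and $E_t\ge0$. Suppose also that, for some $\eta\in[0,1]$,*
$$D_a^{h'}M(c')\ge\eta\,D_a^hM(c)\qquad\text{for all }a,\text{ all }h,h'>0,\text{ and all }c,c'\ge c^{T-1}. \tag{S9}$$
*Then*
$$C_t\le C_T+[1-\eta(1-\alpha_T)]\sum_{u=T+1}^tE_u.$$

*(iv) Some network reproduces the record, saturates no further, and generates $F$ as long as $F$ is nonnegative. If the record has a constant AF and nondecreasing emissions, and if $E_t\ge0$ and $F_t\ge C_T$, then the exact ranges of $C_t$ are those in (7).*

Condition (S9) always holds with $\eta=0$. With $\eta=1$, it says that the cycle saturates no further.

*Proof.* (i) Write $g_u=\Delta F^j_u$. Proposition S4 gives $k_j\ge k_T\ge0$. Hence
$$(1+k_j)g_{T+1}=E_{T+1}-k_jC_T\le G_T,$$
and, for $u\ge T+2$,
$$(1+k_j)g_u=g_{u-1}+\Delta E_u\le g_{u-1}.$$
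Once $g_u$ is negative, it stays negative. Until then, it is nonincreasing from year $T$ onwards. Thus $F^j$ is rising and log-concave up to its peak, if it has one, and is decreasing afterwards.

If $F^j_t\ge C_j$, then $F^j_u\ge C_j$ for all $T<u\le t$. Fix such a $u$. The truncated path $\min\{F^j_s,F^j_u\}$, $s\le u$, is rising and log-concave, and it agrees with the record up to year $j$. By Proposition S4(i), the uptake of $M$ on this path in year $u$ is at most $k_jF^j_u$. By (A2), the same bound holds on $F^j$ itself.

The emissions that $M$ requires in order to follow $F^j$ are therefore at most $g_u+k_jF^j_u=E_u$. The comparison principle proves (i).

(ii) Write $g_u=\Delta F_u$. Since $g_t\ge0$, the path $F$ is rising and log-concave up to year $t$. By induction, suppose that $G_s\ge g_s$ for $s<t$, with equality for $s\le T$.

Consider the rising trial path with increments $G_1,\dots,G_{t-1},g_t$. Let $\omega$ be the kernel of $M$ on it, and let $S'_t$ be its final uptake. Apply this kernel to the increments of $F$:
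$$R_u=\sum_{s=1}^u\omega(s,u-s)\,g_s,\qquad u\le t.$$
By Proposition S2, the $R_u$ are the uptakes of some network on $F$. By Proposition S4(i), $R_u/F_u$ is nonincreasing. Since $R_T=S_T$,
$$R_t-R_{t-1}\le\frac{R_{t-1}}{F_{t-1}}\,g_t\le k_Tg_t.$$
Monotonicity in age and the induction hypothesis give
$$S'_t-S_{t-1}=R_t-R_{t-1}+\sum_{s<t}\big[\omega(s,t-s)-\omega(s,t-1-s)\big](G_s-g_s)\le k_Tg_t.$$
Also,
$$S_{t-1}=E_{t-1}-G_{t-1}\le E_{t-1}-g_{t-1}=k_TF_{t-1}.$$
Hence $g_t+S'_t\le g_t+k_TF_t=E_t$. The comparison principle gives $G_t\ge g_t$.

(iii) Extend the record by the increments $\bar G_u=[1-\eta(1-\alpha_T)]E_u$ for $T<u\le t$, and write $\bar G_u=G_u$ for $u\le T$. Since $0\le\alpha_T\le1$, the new increments are at least $\alpha_TE_u\ge0$, so the extended path is rising. Let $\omega$ be the kernel of $M$ on it.

For $u>T$ and $a<T$, (S5) and (S9) give $\omega(u-a,a)\ge\eta\,\omega(T-a,a)$. We also have
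$$\bar G_{u-a}\ge G_{T-a}E_u/E_T.$$
If $u-a\le T$, this follows from $G_{u-a}\ge G_{T-a}$ and $E_u\le E_T$. If $u-a>T$, it follows from $\bar G_{u-a}\ge\alpha_TE_u$ and $G_T\ge G_{T-a}$.

By (3), uptake on the extended path in year $u$ is at least $\eta S_TE_u/E_T=\eta(1-\alpha_T)E_u$. That path therefore requires emissions of at least $E_u$, and the comparison principle proves (iii).

(iv) Define
$$M^*(c)=k_T\sum_ac_a+\sum_{j<T}(k_j-k_{j+1})\min\Big\{\sum_ac_a,\ \sum_{s\le j}C_s\Big\}. \tag{S10}$$
Each term is a nonnegative multiple of a single reservoir $x_u=\min\{x_{u-1}+C_u,\ell\}$ with $\ell\le\infty$, so $M^*$ is a network. Reservoir $j$ becomes full in year $j$. Uptake is thus $k_uC_u$ on the record and $k_TC_u$ afterwards. Moreover, $M^*$ is affine on the histories $c\ge c^{T-1}$.

If the AF is constant, put $\gamma=(1-\alpha)/\alpha$. The networks $\gamma c_0$ and $\gamma\min\{c_0,C_T\}$ both reproduce the record. They attain the bounds in (iii) for $\eta=1$ and $\eta=0$, respectively.

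Convex combinations of either network with $M^*$ reproduce the record and remain in the relevant class. Their solutions depend continuously on the mixing weight, because each yearly equation is continuous and strictly increasing in its unknown. Hence they fill the intervals in (7). Parts (i) and (iii) exclude all other values. ∎

**Proposition S8.** *Let a saturating cycle generate a rising log-concave record with $G_T>0$, followed by a baseline with $C_t\ge C_T$ for all $t>T$. Add $\epsilon>0$ to emissions in year $T+1$, and let $\epsilon d_i$ be the resulting change in $C_{T+1+i}$. Then (8) holds for every $\beta\in(0,1)$. If the historical AF is constant, each of the two terms in the minimum is attained by a network that reproduces the record.*

*Proof.* The comparison principle gives $d_i\ge0$. The additional carbon in the atmosphere and in the sinks sums to $\epsilon$, so (A1) gives $d_i\le1$.

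Let $\omega$ be the kernel on the record continued at the constant level $C_T$, and put $w_a=\omega(T,a)$. The baseline lies above this path, so (S7) gives
$$1-d_i\le\sum_{a=0}^iw_ad_{i-a}.$$
Multiplying by $\beta^i$ and summing, we obtain
$$(1-\beta)\sum_i\beta^id_i\ge\frac1{1+W},\qquad W=\sum_a\beta^aw_a.$$

Write $w_a=\sum_{n>a}\nu_n$, where $\nu_n\ge0$ and $n$ ranges over $1,2,\dots,\infty$. Monotonicity in the vintage gives $\sum_n\nu_n(C_T-C_{T-n})\le S_T$. With $q=C_{T-1}/C_T<1$, log-concavity gives $C_{T-n}\le q^nC_T$. Therefore
$$\sum_n\nu_n(1-q^n)\le k_T.$$
For every $n$,
$$1-\beta^n\le\max\Big\{1,\frac{1-\beta}{1-q}\Big\}(1-q^n).$$
This is immediate if $\beta\ge q$. Otherwise, it follows from $\sum_{a<n}\beta^a\le\sum_{a<n}q^a$. Since $(1-\beta)W=\sum_n\nu_n(1-\beta^n)$ and $k_T/(1-q)=S_T/G_T$, we find
$$W\le\max\Big\{\frac{k_T}{1-\beta},\ \frac{S_T}{G_T}\Big\},$$
which proves (8).

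If the AF is constant, the network $\gamma c_0$ has $d_i=\alpha$ and attains the first term. The network (S10) has $d_i=(1+k_T)^{-i-1}$ and attains the second. ∎
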